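# Finite Sample Analysis of How a Monte-Carlo Return Estimate Forgets a Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility actor-critic transforms its rewards using an estimate of the expected return, obtained by averaging $L$ returns truncated after $T$ steps. We ask how large $L$ must be before this estimate is nearly independent of any one of its trajectories. For finite ergodic Markov decision processes with nondegenerate returns, the answer depends on the arithmetic of the discount factor $\gamma$. If $\gamma$ is transcendental, $\Theta(T)$ trajectories are necessary and sufficient. If $\gamma$ is algebraic, $(\kappa+o(1))\log T$ are necessary and sufficient, where $\kappa$ is given by a variational formula and does not depend on the tolerance. Beyond this threshold, the mutual information is $\Theta(1/L)$ uniformly in the horizon. The constant $\kappa$ vanishes whenever $\gamma$ has a Galois conjugate of modulus one. For coin-flip rewards, the threshold is about $9.47\log T$ at $\gamma=9/10$, but of order $T$ at $\gamma=e^{-1/10}$.

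## 1 INTRODUCTION

Risk-averse algorithms often estimate a scalar from one batch of trajectories and pass it to a second learning step. For the mean-volatility objective (Bisi et al., 2020), the scalar is the expected return $J$, which enters the transformed reward $R-\lambda(R-J)^2$. Eldowa et al. (2022) estimate it by a Monte-Carlo average $\hat J$, computed on data that the critic never sees. In their Appendix C.1 they consider sharing the data, which leads them to the mutual information between $\hat J$ and a single trajectory. Their bound contains the differential entropy of the return, and they leave open what controls this term.

Behind this lies a basic question about the estimator. How many trajectories must be averaged before the average forgets a given one? Since $\hat J$ is one bounded number, and late rewards hardly move it, one might expect an answer that does not depend on the horizon. However, late rewards may still be legible in its low-order digits. We show that how legible they are depends on the polynomial equations that $\gamma$ satisfies.

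We make three contributions. (i) We bound the information in every finite MDP, and show that a number of trajectories linear in the horizon is needed when $\gamma$ is transcendental. (ii) Our main result shows that logarithmically many suffice when $\gamma$ is algebraic, and identifies the exact leading constant. (iii) We compute this constant in an example and describe the consequences for sample reuse.

## 2 RELATED WORKS

Following Bhandari et al. (2018) and Madiman (2008), Eldowa et al. (2022) bound the information by $(\log(2(L-1))-h)/(L-2)$, where $h$ is the differential entropy of the normalized return. In a finite MDP the truncated return is discrete, so this bound does not apply. Entropic limit theorems cover sums of a fixed lattice variable (Gavalakis and Kontoyiannis, 2024), whereas our summands change with $T$. The elementary bound $H(\hat J)/L$, with $H$ the Shannon entropy, is small only when $L\gg T$. Our question can also be read as one of membership inference (Aubinais et al., 2023). In the transcendental case we use an inner-product test like those for vectors of means (Sankararaman et al., 2009).

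Discounted returns generalize Bernoulli convolutions (see Bellemare et al., 2023), whose sensitivity to arithmetic was discovered by Erdős (1939). The closest results concern the entropy per step of $\sum_t\xi_t\gamma^t$, for i.i.d. digits and algebraic $\gamma$ (Garsia, 1963). Breuillard and Varjú (2020) compare it with the logarithm of the Mahler measure of $\gamma$, and Streck (2023) classifies cases of equality. These works fix the digit law and study the term linear in $T$. We need the entropy to within an additive constant, jointly in $L$ and $T$, for Markovian digits.

Several of our tools are borrowed. Monotonicity of entropy increments is due to Kaimanovich and Vershik (1983). Homoclinic characters, and their absence in the presence of a conjugate of modulus one, come from Lind and Schmidt (1999). Our counting of carries is in the spirit of Erdős (1940) and Kahane (1971). The logarithmic threshold is analogous to the smoothing parameter of a lattice (Micciancio and Regev, 2007).

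## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Consider a finite MDP with states $\mathcal S$, kernel $P$, real rewards $|R(s,a)|\le R_{\max}$, discount factor $\gamma\in(0,1)$ and any initial distribution. Fix a stationary policy $\pi$. Let $\mathcal X$ be the set of *transitions* $x=(s,a,s')$ with $p(x):=\pi(a|s)P(s'|s,a)>0$, and put $R(x):=R(s,a)$. The policy enters only through $p$, so from now on $\pi$ denotes the number.

A *path* $w=(x_0,\dots,x_{n-1})$ is a sequence of consecutive transitions. Its return is $G(w):=\sum_t\gamma^tR(x_t)$. Given independent trajectories $\tau_1,\dots,\tau_L$ of length $T$, the estimator is
$$\hat J:=\frac{1-\gamma}{L}S_L,\qquad S_L:=\sum_{i=1}^LG(\tau_i).$$
We study
$$I(L,T):=\mathrm I(\tau_1;\hat J),\qquad \Delta(L,T):=D_{\rm TV}\big(p_{(\tau_1,\hat J)}\,\|\,p_{\tau_1}p_{\hat J}\big).$$
Logarithms are natural, and Pinsker's inequality gives $2\Delta^2\le I$.

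Let $\tau'$ be a fresh trajectory. If a test distinguishes $(\tau_1,\hat J)$ from $(\tau',\hat J)$ with error probabilities $\alpha$ and $\alpha'$, then $\Delta\ge1-\alpha-\alpha'$.

Positive constants $C,c$ may change from line to line. They may depend on the MDP, the policy, $\gamma$ and the parameter $r$ below, but never on $L$ or $T$.

### 3.2 General Assumptions

**Assumption 1** (Ergodicity). *The state chain is irreducible and aperiodic.*

Fix $k\ge1$ such that any two states are joined by a path of every length at least $k$.

**Assumption 2** (Nondegeneracy). *There are two paths with the same length, the same first state and the same last state, but different returns.*

If Assumption 2 fails, the return is a function of the two end states, and Lemma 1 gives $I\le|\mathcal S|^2/L$.

### 3.3 The Forgetting Rate

Fix a state $o$, a path $w_s$ of length $k$ from each state $s$ to $o$, and a path $v$ of length $k+1$ from $o$ to itself. For $x=(s,a,s')$, define
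$$g(x):=G(x\,w_{s'}w_o)-G(w_s\,v).\tag{1}$$
Both paths in (1) lead from $s$ to $o$ in $2k+1$ steps. Expanding gives $R(x)=g(x)+\Phi(s)-\gamma\Phi(s')$, where
$$\Phi(s):=G(w_s)+\frac{\gamma^kG(v)-\gamma^{k+1}G(w_o)}{1-\gamma}.$$
Thus $g$ is a potential-based shaping of $R$ (Ng et al., 1999), and
$$G(\tau)=U(\tau)+\Phi(s_0)-\gamma^T\Phi(s_T),\qquad U(\tau):=\sum_{t<T}\gamma^tg(x_t).\tag{2}$$
By Assumption 2, $g$ is not identically zero.

Now let $\gamma$ be algebraic. Let $M$ be the additive group generated by the numbers $\gamma^tg(x)$, with $t\in\mathbb Z$ and $x\in\mathcal X$. A *character* is a homomorphism $\chi:M\to\mathbb R/\mathbb Z$; no continuity is required. Its *phases* $\theta_t(x)\in[-\frac12,\frac12)$ are the representatives of $\chi(\gamma^tg(x))$. We write $|\theta_t|$ for the Euclidean norm on $\mathbb R^{\mathcal X}$, and $\mathrm e(y):=\exp(2\pi\mathrm iy)$.

Call $\chi$ *homoclinic* if $0<\sum_{t\in\mathbb Z}|\theta_t|^2<\infty$. Its phases then decay exponentially (Lemma 4). Taking the expectation over the two-sided stationary chain, we define
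$$\varphi(\chi):=\mathbb E\Big[\mathrm e\Big(\sum_{t\in\mathbb Z}\theta_t(x_t)\Big)\Big],\qquad \rho:=\sup_{\chi\text{ homoclinic}}|\varphi(\chi)|.\tag{3}$$
If there is no homoclinic character, we set $\rho:=0$.

## 4 MAIN RESULTS

Assumptions 1 and 2 are in force throughout. All proofs are in Appendix A.

### 4.1 General and Transcendental Discount Factors

**Theorem 1** (General Bounds). *For every $\gamma$, we have $I(L,T)\le T|\mathcal X|/L$. If $T\ge4k+1$, then also $\Delta(L,T)\ge c/\sqrt L$.*

The dependence on $T$ in the first bound cannot be avoided in general.

**Theorem 2** (Transcendental Case). *If $\gamma$ is transcendental, then $\Delta(L,T)\ge1-CL/T$.*

For integer rewards the reason is simple. The sum $S_L$ is a polynomial in $\gamma$, so it determines its coefficients, which are the total rewards at each time step. The scalar $\hat J$ therefore reveals as much as a vector of $T$ averages.

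### 4.2 Algebraic Discount Factors

**Theorem 3** (Algebraic Case). *If $\gamma$ is algebraic, then $\rho<1$ and the following hold for all $L,T\ge1$.*

*(i) For every $r\in(\rho,1)$,*
$$I(L,T)\le\frac{C\,(1+Tr^{2L})}{L}.$$

*(ii) For every $r\in(0,\rho)$,*
$$\Delta(L,T)\ge1-\frac{C}{Tr^{2L}}.$$

*(iii) If $\gamma$ has a Galois conjugate of modulus one, then $\rho=0$.*

The two terms in (i) have different origins. The first comes from a bounded number of directions in which $S_L$ fluctuates like a Gaussian. The second comes from congruence information, such as a digit of $S_L$ in base 3 when $\gamma=1/3$. There are about $T$ positions at which to read such information, and each is erased at the exponential rate $\rho^{2L}$.

For $\delta\in(0,1)$, let $L_\delta(T):=\min\{L:\Delta(L,T)\le\delta\}$.

**Corollary 3.1** (Forgetting Threshold). *Fix $\delta\in(0,1)$ and let $T\to\infty$. If $\gamma$ is transcendental, then $L_\delta(T)=\Theta(T)$. If $\gamma$ is algebraic, then*
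$$\frac{L_\delta(T)}{\log T}\longrightarrow\kappa:=\frac1{2\log(1/\rho)},$$
*where $\kappa=0$ if $\rho=0$. In the algebraic case, for each $\epsilon>0$, we also have $I(L,T)=\Theta(1/L)$ uniformly over $T\ge4k+1$ and $L\ge(\kappa+\epsilon)\log T$.*

The limit does not depend on $\delta$. Thus, when $\kappa>0$, there is a cutoff. With slightly fewer than $\kappa\log T$ trajectories, one can tell with probability tending to one whether a given trajectory was used. With slightly more, no test does appreciably better than guessing. The corollary also shows that $\rho$ does not depend on the choices made in (1).

### 4.3 Consequences for Sample Reuse

Eldowa et al. (2022) ask whether the square root that they incur through Pinsker's inequality is necessary. By Theorem 1, no bound on $\Delta$ can remove it. An elementary argument shows that the critic nevertheless does not have to pay it.

Fix the data and the initial point of their direct mini-batch TD critic. Let $\omega_y$ be its output for the reward $R-\lambda(R-y)^2$, and let $\omega_y^*$ be the corresponding TD fixed point.

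**Proposition 1** (Sample Reuse). *For every $y\in[-R_{\max},R_{\max}]$,*
$$\|\omega_y-\omega_y^*\|_2^2\le\sum_{y'\in\{0,\pm R_{\max}\}}\|\omega_{y'}-\omega_{y'}^*\|_2^2.$$

The inequality holds for every realization of the data. Hence a mean-square bound valid for each fixed $y$ also holds at $y=\hat J$, up to a factor 3, however $\hat J$ depends on those data.

## 5 AN EXAMPLE

Consider one state and two actions with rewards 0 and 1, where the second action is played with probability $p\in(0,1)$. Building the paths in (1) from the first action gives $g=R$.

**Proposition 2** (Coin-Flip Rewards).

*(i) If $p\ne1/2$ and $\gamma$ is algebraic with no conjugate of modulus one, then $\rho>0$.*

*(ii) If $p=1/2$ and $\gamma=1-1/q$ for an integer $q\ge3$, then*
$$\rho=\cos\frac\pi q\;\prod_{t\ge0}\cos\frac{\pi\gamma^t}{q^2}.$$

For a biased coin, the discount factors therefore fall into exactly three classes.

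| Discount factor | Example | $L_\delta(T)$ |
|---|---|---|
| Transcendental | $e^{-1/10}$ | $\Theta(T)$ |
| Algebraic, no conjugate of modulus one | $9/10$ | $\sim\kappa\log T$, with $\kappa>0$ |
| Algebraic, with such a conjugate | the root $0.5806\ldots$ of $z^4-z^3-z^2-z+1$ | $o(\log T)$ |

For a fair coin and $\gamma=0.9$, the discount factor used in the experiments of Eldowa et al. (2022), the formula gives $\rho\approx0.9486$ and $\kappa\approx9.47$.

## 6 CONCLUSIONS

We determined how many trajectories a Monte-Carlo return estimate needs in order to forget one of them. The number is linear in the horizon for transcendental discount factors, and at most logarithmic, with an exact constant, for algebraic ones.

These results concern the exact estimator, which is the object of the information-theoretic analysis of sample reuse. If $\hat J$ is rounded to $b$ bits, the information is at most $b\log2/L$ for every $\gamma$. Our constants are also not uniform in $\gamma$. We leave open the width of the cutoff window, and whether $L_\delta(T)$ stays bounded when $\gamma$ has a conjugate of modulus one.

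## A Proofs of the Main Results

### A.1 Auxiliary Lemmas

The first two lemmas are standard; for the second, see Paulin (2015).

**Lemma 1.** *If $Z_1,\dots,Z_n$ are i.i.d. on $K$ symbols, with empirical law $\hat\mu$, then $\mathrm I(Z_1;\hat\mu)\le(K-1)/n$.*

*Proof.* Let $\mu$ be their law. Given $\hat\mu$, the law of $Z_1$ is $\hat\mu$. Hence the information equals $\mathbb E\,D_{\rm KL}(\hat\mu\|\mu)\le\mathbb E\,\chi^2(\hat\mu\|\mu)\le(K-1)/n$. □

**Lemma 2.** *Let $F$ be a complex function of several sequences in $\mathcal X^T$. Suppose that altering entry $t$ of sequence $i$ changes $F$ by at most $c_{i,t}$. For independent trajectories, $\operatorname{Var}F\le C\sum_{i,t}c_{i,t}^2$.*

*Proof.* Reveal the transitions one at a time. Two copies of the chain can be coupled so that they differ $j$ steps later with probability at most $Ce^{-cj}$. The martingale increment at $(i,t)$ is therefore at most $C\sum_{j\ge0}e^{-cj}c_{i,t+j}$ in modulus. Sum the squares and apply Young's inequality. □

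**Lemma 3.** *There is $p_0>0$ with the following property. For all states $s,s'$ and every $x$ with $g(x)\ne0$, there are two paths of length $4k+1$ from $s$ to $s'$ whose returns differ by $\gamma^kg(x)$. Each has probability at least $p_0$ given its end states.*

*Proof.* Pad the two paths in (1) with a common path of length $k$ on each side, and take $p_0=(\min_xp(x))^{4k+1}$. □

By (2), the same difference is obtained if returns are computed with $g$ instead of $R$.

### A.2 Proof of Theorem 1

*Upper bound.* Let $N_t$ count how many trajectories make each transition at time $t$. The estimate is a function of $N=(N_t)_{t<T}$. Let $\mathcal H_t$ be the history of all the trajectories up to their states at time $t$.

Given its own history, $x_{1,t}$ is independent of the other histories. The chain rule therefore gives
$$\mathrm I(\tau_1;N)\le\mathrm I(s_{1,0};N)+\sum_{t<T}\mathrm I(x_{1,t};N\mid\mathcal H_t).$$
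The first term is at most $(|\mathcal S|-1)/L$ by Lemma 1, since the law of $N$ depends on the initial states only through their counts.

In term $t$ we may replace $N$ by $N_t$. Indeed, earlier counts are functions of $\mathcal H_t$, and later counts depend on the past only through $N_t$. Suppose that $n_s$ trajectories are in state $s$ at time $t$, and that $K_s$ transitions leave $s$. Given $\mathcal H_t$ with $s_{1,t}=s$, Lemma 1 bounds the information by $(K_s-1)/n_s$. By symmetry, $\mathbb E[\mathbf 1\{s_{1,t}=s\}/n_s]\le1/L$. So term $t$ is at most $(|\mathcal X|-|\mathcal S|)/L$, and the total is at most $T|\mathcal X|/L$.

*Lower bound.* Let $\bar G$ be the centered return, so that $|\bar G|\le b:=2R_{\max}/(1-\gamma)$. Applying Lemma 3 to the first $4k+1$ steps gives $\operatorname{Var}G\ge c$. Put $u=1/(b\sqrt L)$ and consider $\bar G(\tau)\exp(\mathrm iu(S_L-\mathbb ES_L))$, whose modulus is at most $b$.

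Its mean is zero for $\tau=\tau'$. For $\tau=\tau_1$, its mean has modulus
$$\big|\mathbb E[\bar Ge^{\mathrm iu\bar G}]\big|\,\big|\mathbb Ee^{\mathrm iu\bar G}\big|^{L-1}\ge\frac{u\operatorname{Var}G}2\Big(1-\frac1{2L}\Big)^{L-1}\ge\frac c{\sqrt L}.$$
Here we used $y\sin y\ge y^2/2$ for $|y|\le1$, and $\cos y\ge1-y^2/2$. The two means differ by at most $2b\Delta$. □

### A.3 Proof of Theorem 2

Choose a $\mathbb Q(\gamma)$-linear map $\ell:\mathbb R\to\mathbb Q(\gamma)$ that separates the two returns in Assumption 2. After clearing denominators, every $\ell(R(x))$ is a rational polynomial in $\gamma$ of degree at most some $m$.

As $\gamma$ is transcendental, the coefficient $\xi_t(\tau)$ of $\gamma^t$ in $\ell(G(\tau))$ is well defined. It is bounded and depends only on the transitions at times $t-m,\dots,t$. For $m\le t<T$, it equals $F(x_{t-m},\dots,x_t)$ for one fixed function $F$.

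This function is not constant on paths. To see this, pad the two paths in Assumption 2 with $m$ common transitions on each side, obtaining paths of some length $n$. Their polynomials differ, but their coefficients agree for $t<m$ and for $t\ge n$.

For $m+k\le t<T$, every path of length $m+1$ occupies the times $t-m,\dots,t$ with probability at least $c$. Hence $\operatorname{Var}\xi_t\ge c$ for these $t$.

Let $\bar\xi_t$ be the centered coefficient. The statistic
$$Q(\tau):=\sum_{t<T}\bar\xi_t(\tau)\sum_{i=1}^L\bar\xi_t(\tau_i)$$
is a function of $(\tau,\hat J)$, because $\ell(S_L)$ determines the inner sums.

Conditioning on $\tau'$ and applying Lemma 2 shows that $Q(\tau')$ has mean zero and variance at most $CLT$. In $Q(\tau_1)$, the terms with $i\ge2$ have total mean zero and variance at most $CLT$ for the same reason. The term with $i=1$ has variance at most $CT$, and mean at least $cT$ once $T\ge C$.

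Threshold $Q$ at half this mean. By Chebyshev's inequality, both error probabilities are at most $CL/T$. Bounded values of $T$ are covered by enlarging $C$. □

### A.4 Analysing the Characters

From now on $\gamma$ is algebraic, with primitive minimal polynomial $f(z)=\sum_{j=0}^df_jz^j\in\mathbb Z[z]$. Since $f(\gamma)=0$, the phases of every character satisfy
$$n_t:=\sum_{j=0}^df_j\theta_{t+j}\in\mathbb Z^{\mathcal X}.$$
These integer vectors are uniformly bounded. We say that there is a *carry* at $t$ if $n_t\ne0$. In that case,
$$\sum_{j=0}^d|\theta_{t+j}|^2\ge\|f\|_2^{-2}.\tag{4}$$

**Lemma 4.** *A homoclinic character has at least one carry, and its phases decay exponentially as $|t|\to\infty$. If $f$ has a root of modulus one, there is no homoclinic character.*

*Proof.* By (4), there are finitely many carries. On each tail, $\theta_t(x)$ is therefore a linear combination of the sequences $\alpha^t$, where $\alpha$ ranges over the distinct roots of $f$. A combination that tends to zero contains only exponentially decaying terms.

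The series $\Theta(z)=\sum_t\theta_t(x)z^{-t}$ thus converges on the unit circle, where
$$f(z)\Theta(z)=\sum_tn_t(x)z^{-t}.$$
Suppose that there is no carry, or that $f$ has a root on the circle. In both cases $f$ divides the right-hand side in $\mathbb Z[z^{\pm1}]$, by Gauss's lemma. Then all the phases are integers, hence zero, which is a contradiction. □

This proves Theorem 3(iii).

For a time interval $K=[t_1,t_2)$ of length at least $k$, define
$$\Psi_K(\chi):=\max_{s,s'}\Big|\mathbb E\Big[\mathrm e\Big(\sum_{t\in K}\theta_t(x_t)\Big)\,\Big|\,s_{t_1}=s,\ s_{t_2}=s'\Big]\Big|\le1.$$
Suppose that $K$ contains disjoint intervals $K_1,\dots,K_j$, each of length at least $k$. Condition on their end states and on all transitions outside them. The Markov property gives
$$\Psi_K\le\Psi_{K_1}\cdots\Psi_{K_j}.\tag{5}$$

**Lemma 5.** *There is $c_0>0$ such that, for every character,*
$$\Psi_{[t_1,t_2)}\le\exp\Big(-c_0\sum_{t=t_1+k}^{t_2-3k-1}|\theta_t|^2\Big).$$
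*For homoclinic $\chi$, we have $\Psi_{[-W,W)}(\chi)\to|\varphi(\chi)|$ as $W\to\infty$. Consequently, $\rho<1$.*

*Proof.* Place the two paths of Lemma 3 on $[t-k,t+3k+1)$. Their total phases differ by $\theta_t(x)$ modulo one, so
$$\Psi_{[t-k,t+3k+1)}\le1-2p_0\big(1-\cos\pi\theta_t(x)\big)\le1-8p_0\,\theta_t(x)^2.$$
This also holds if $g(x)=0$. For each $t$, choose $x$ maximizing $|\theta_t(x)|$. Then apply (5) to the residue class of $t$ modulo $4k+1$ that carries the largest share of the sum.

For the limit, discarding the times outside $[-w,w)$ changes each expectation by at most $2\pi\sum_{|t|\ge w}|\theta_t|$. For fixed $w$, the conditional law of the remaining transitions tends to the stationary law as $W\to\infty$, for every pair of end states. Letting $w\to\infty$ proves the limit.

Finally, Lemma 4 and (4) give $|\varphi(\chi)|\le\exp(-c_0\|f\|_2^{-2})$ for every homoclinic $\chi$. □

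The next lemma says that a carry in a long window with bounded total squared phase costs a factor close to $\rho$.

**Lemma 6.** *For every $r_0>\rho$ and $A>0$, there is $W>\max(k,d)$ with the following property. If $\chi$ has a carry at $t$ and $\sum_{u\in[t-W,t+W)}|\theta_u|^2\le A$, then $\Psi_{[t-W,t+W)}(\chi)\le r_0$.*

*Proof.* Replacing $\chi$ by $\chi(\gamma^t\,\cdot)$, we may take $t=0$. Suppose that there is a counterexample $\chi_W$ for every large $W$. Since $M$ is countable, a subsequence converges pointwise to a character $\chi$.

Both $|\theta_u|$ and $\Psi_K$ are continuous in the character. The limit therefore satisfies (4) at $t=0$ and $\sum_u|\theta_u|^2\le A$, so it is homoclinic.

By (5), $\Psi_{[-w,w)}(\chi_W)>r_0$ whenever $k\le w\le W$. Letting first $W$ and then $w$ tend to infinity gives $|\varphi(\chi)|\ge r_0>\rho$, which contradicts (3). □

### A.5 Proof of Theorem 3(i)

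Choose $r_0\in(\rho,r)$ and $\varepsilon\in(0,1/2)$ such that $r_0^{(1-\varepsilon)^2}\le r$. Put
$$m:=\lceil(1-\varepsilon)L\rceil,\qquad B:=\{k,\dots,T-3k-1\}.$$
If $L$ or $T$ is bounded, the claim follows from Theorem 1. We may therefore assume that $L-m\ge\varepsilon L/2$ and $|B|>d$.

**Step 1: reduction to an entropy difference.** Let $\beta_i=(s_{i,0},s_{i,T})$, and define
$$U_{1:j}:=\sum_{i\le j}U(\tau_i),\qquad h_j:=H(U_{1:j}\mid\beta_1,\dots,\beta_j).$$
The conditional law of $S_L$ given the $\beta_i$ depends only on their counts. Lemma 1 thus gives $\mathrm I(\beta_1;S_L)\le|\mathcal S|^2/L$. By independence and (2),
$$\mathrm I(\tau_1;S_L\mid\beta_1)\le\mathrm I(\tau_1;U_{1:L}\mid\beta_1,\dots,\beta_L)=h_L-h_{L-1}.$$
The last identity holds with any $j$ in place of $L$. The data processing inequality then shows that $h_j-h_{j-1}$ is nonincreasing in $j$. Hence
$$I(L,T)\le\frac{|\mathcal S|^2}L+\frac{h_L-h_m}{L-m}.\tag{6}$$

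**Step 2: a lattice of bounded rank.** Write $\mathcal Z=\mathbb Z^{B\times\mathcal X}$. Let $\Gamma$ be the group generated by the numbers $\gamma^tg(x)$ with $t\in B$. It is isomorphic to $\mathcal Z/\Lambda$, where
$$\Lambda:=\Big\{z\in\mathcal Z:\sum_{t,x}z_{t,x}\gamma^tg(x)=0\Big\}.$$
Let $V=\Lambda^\perp\subseteq\mathbb R^{B\times\mathcal X}$, and let $\Pi$ be the orthogonal projection onto $V$. The dimension $D$ of $V$ equals $\dim_{\mathbb Q}\sum_x\mathbb Q(\gamma)g(x)$, so it does not depend on $T$.

The projection identifies $\Gamma$ with the lattice $\Pi\mathcal Z$, whose dual lattice in $V$ is $V\cap\mathcal Z$. Let $\nu$ be the covolume of $V\cap\mathcal Z$. It depends on $T$, but it will cancel in (6).

**Step 3: upper bound on $h_L$.** There are $4k$ times $t\in[0,T)$ outside $B$. For each of them, $\gamma^t$ is a rational combination of the $d$ powers at the nearer end of $B$, with coefficients independent of $T$. Let $q_0$ be a common denominator.

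Then $q_0U_{1:L}\in\Gamma$ is represented by $Z=\sum_{i,t}z(t,x_{i,t})\in\mathcal Z$. Here $z(t,x)$ is $q_0$ times the coordinate vector of $(t,x)$ if $t\in B$, and has norm at most $C$ otherwise.

Lemma 2 gives $\operatorname{Var}\langle y,Z\rangle\le CL$ for every unit vector $y$. With $\bar z=\mathbb E\,\Pi Z$, it follows that $\mathbb E|\Pi Z-\bar z|^2\le CL$. Gibbs' inequality now yields
$$h_L\le H(\Pi Z)\le C+\log\sum_{y\in\Pi\mathcal Z}e^{-\pi|y-\bar z|^2/L}.$$
By Poisson summation, the sum is at most $\nu L^{D/2}\sum_{w\in V\cap\mathcal Z}e^{-\pi L|w|^2}$. The last series is bounded by a constant, since its points are 1-separated in a space of dimension $D$. Therefore
$$h_L\le\log\nu+\tfrac D2\log L+C.\tag{7}$$

**Step 4: lower bound on $h_m$.** Given their end states, the trajectories are independent. Shannon entropy is at least minus the logarithm of the collision probability. Plancherel's theorem on the discrete group $M$ thus gives
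$$h_m\ge-\log\int\Psi(\chi)^{2m}\,d\chi,\tag{8}$$
where $\Psi:=\Psi_{[0,T)}$ and $d\chi$ is the Haar probability measure on characters. We bound this integral by grouping characters according to their carries.

*The law of the phases.* The restriction of a Haar character to $\Gamma$ is Haar distributed on the dual group $V/(V\cap\mathcal Z)$. Hence $\theta_B=(\theta_t)_{t\in B}$ has density $1/\nu$, with respect to $D$-dimensional volume, on
$$(V+\mathcal Z)\cap[-\tfrac12,\tfrac12)^{B\times\mathcal X}.$$
This set consists of pieces of translates of $V$. Call the family of vectors $n_t$ with $t,t+d\in B$ the *pattern* of $\chi$.

Each pattern occurs on at most $C$ translates. Indeed, $\Lambda$ is spanned over $\mathbb Q$ by the shifts of $f$, one family for each $x$, together with a fixed finite list of relations supported on the first $d$ times of $B$. A translate is determined by the inner products of $\theta_B$ with these vectors. The shifts of $f$ give the pattern, and the fixed relations give bounded integers.

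*A pointwise bound.* Choose $A$ such that $\log(1/r_0)/A\le\varepsilon c_0/2$, and take $W$ from Lemma 6. Call a carry at $t$ *interior* if $[t-W,t+W)\subseteq B$. Select the first interior carry, then the first one at least $2W$ steps later, and so on. Let $j$ be the number selected, which depends only on the pattern.

The $j$ windows are disjoint. At most $|\theta_B|^2/A$ of them have total squared phase above $A$. By (5), Lemma 6 and Lemma 5,
$$\Psi\le r_0^{\,j-|\theta_B|^2/A}\qquad\text{and}\qquad\Psi\le e^{-c_0|\theta_B|^2}.$$
Take the geometric mean of these bounds with weights $1-\varepsilon$ and $\varepsilon$. By the choice of $A$, we get $\Psi\le r_0^{(1-\varepsilon)j}e^{-\varepsilon c_0|\theta_B|^2/2}$. Hence
$$\Psi^{2m}\le r^{2Lj}\,e^{-\varepsilon c_0m|\theta_B|^2}.$$
On any translate of $V$, the Gaussian factor has integral at most $Cm^{-D/2}$.

*Counting patterns.* Every carry in the pattern lies either within $W$ steps of an end of $B$, or in $[t,t+2W)$ for a selected time $t$. Each $n_t$ takes boundedly many values. So at most $\binom TjC_1^{j+1}$ patterns have $j$ selected carries, for some constant $C_1$. It follows that
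$$\int\Psi^{2m}d\chi\le\frac C{\nu m^{D/2}}\sum_{j\ge0}\binom Tj\big(C_1r^{2L}\big)^j\le\frac C{\nu m^{D/2}}\exp\big(C_1Tr^{2L}\big).$$

Combining this with (7), (8) and $m\ge L/2$ gives $h_L-h_m\le C(1+Tr^{2L})$. Substituting into (6) finishes the proof. □

### A.6 Proof of Theorem 3(ii) and Corollary 3.1

Fix a homoclinic $\chi$ with $r_1:=|\varphi(\chi)|>r$. Since $\mathbb R/\mathbb Z$ is divisible, $\chi$ extends to a homomorphism on $\mathbb R$. For $0\le u<T$, put $\chi_u(y):=\chi(\gamma^{-u}y)$. Then
$$\chi_u(U(\tau))=\sum_{t<T}\theta_{t-u}(x_t)\pmod 1.$$
Let $\varphi_u:=\mathbb E\,\mathrm e(\chi_u(U(\tau)))$. Exponential decay of the phases and geometric mixing give $|\varphi_u-\varphi(\chi)|\le Ce^{-c\min(u,T-u)}$. In particular,
$$\sum_{u<T}|\varphi_u-\varphi(\chi)|\le C.\tag{9}$$

The test does not know the boundary terms in (2), so it tries all possibilities. Let $\mathcal D$ be the set of numbers $\sum_s(i_s+j_s\gamma^T)\Phi(s)$ with integers $|i_s|,|j_s|\le L$. It has at most $(2L+1)^{2|\mathcal S|}$ elements. Define
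$$F(y):=\frac1T\sum_{u<T}\mathrm e(\chi_u(y)),\qquad Q(\tau):=\max_{b\in\mathcal D}\big|F(S_L-G(\tau)-b)\big|.$$
By (2),
$$Q(\tau_1)\ge|F_*|,\qquad Q(\tau')\le\max_{b\in\mathcal D-\mathcal D}|F_b|,$$
where
$$F_*:=F\Big(\sum_{i=2}^LU(\tau_i)\Big),\qquad F_b:=F\Big(\sum_{i=1}^LU(\tau_i)-U(\tau')+b\Big).$$

Independence and (9) give
$$|\mathbb EF_*|\ge r_1^{L-1}-\frac{CL}T,\qquad|\mathbb EF_b|\le\frac1T\sum_{u<T}|\varphi_u|^{L+1}\le r_1^{L+1}+\frac{CL}T.$$
Altering one transition changes any of these variables by at most $\frac{4\pi}T\sum_t|\theta_t|\le C/T$. By Lemma 2, their variances are at most $CL/T$. Therefore
$$\mathbb E\big[(r_1^{L-1}-|F_*|)_+^2\big]\le\frac{CL^2}T,\qquad\mathbb E\big[(|F_b|-r_1^{L+1})_+^2\big]\le\frac{CL^2}T.$$

Threshold $Q$ halfway between $r_1^{L+1}$ and $r_1^{L-1}$. As $r_1<1$, these two values differ by at least $cr_1^L$. Markov's inequality and a union bound over $\mathcal D-\mathcal D$ bound the sum of the error probabilities by
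$$\frac{CL^{2+4|\mathcal S|}}{Tr_1^{2L}}\le\frac C{Tr^{2L}}.\qquad\square$$

*Proof of Corollary 3.1.* The transcendental case follows from Theorems 1 and 2 and Pinsker's inequality.

In the algebraic case, choose $r\in(\rho,1)$ with $2(\kappa+\epsilon)\log(1/r)\ge1$. For $L\ge(\kappa+\epsilon)\log T$ we have $Tr^{2L}\le1$, and so $2\Delta^2\le I\le C/L$. Theorem 1 gives the matching bound $I\ge c/L$.

If $0<\epsilon<\kappa$, choose $r\in(0,\rho)$ with $2(\kappa-\epsilon)\log(1/r)<1$. Theorem 3(ii) then shows that $\Delta\to1$ uniformly over $L\le(\kappa-\epsilon)\log T$. □

### A.7 Proofs of the Propositions

*Proof of Proposition 1.* For fixed data, the TD iterates and the fixed point are affine in the rewards. Hence $\omega_y-\omega_y^*$ is a vector polynomial in $y$ of degree at most two. With $z=y/R_{\max}$, its Lagrange weights at the three nodes are $z(z\pm1)/2$ and $1-z^2$. Their squares sum to $1-\frac32z^2(1-z^2)\le1$. The claim follows from the Cauchy–Schwarz inequality. □

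*Proof of Proposition 2.* Here $M\cong\mathbb Z[z^{\pm1}]/(f)$, by Gauss's lemma. Characters therefore correspond exactly to scalar phase sequences $(\theta_t)$ for which every $n_t$ is an integer. Moreover,
$$|\varphi(\chi)|=\prod_t|1-p+p\,\mathrm e(\theta_t)|.$$

(i) Expand $1/f(z)=\sum_ty_tz^{-t}$ on the unit circle. The real coefficients $y_t$ decay exponentially and satisfy $\sum_jf_jy_{t+j}=\mathbf 1\{t=0\}$. They are not all integers, because $f$ is not a unit of $\mathbb Z[z^{\pm1}]$. Reducing them modulo one thus gives a homoclinic character. The factors of its product are at least $|1-2p|>0$ and tend to one exponentially fast, so the product is positive.

(ii) We minimize the cost $\sum_t\psi(\theta_t)$, where $\psi(y):=-\log\cos\pi y$. The ratio $\psi(y)/y^2$ increases with $|y|$. It is at least $\pi^2/2$, and it is at most $\pi^2$ for $|y|\le1/9$.

Now $n_t=q\theta_{t+1}-(q-1)\theta_t$. Consider the sequence that vanishes for $t<0$, with $\theta_0=1/q$ and $\theta_{t+1}=-\gamma^t/q^2$ for $t\ge0$. All its $n_t$ are integers, and it attains the claimed value. Its cost is at most
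$$\psi(1/q)+\frac{\pi^2}{q^4(1-\gamma^2)}\le\psi(1/q)+\frac{\pi^2}{5q^2}.$$

Every homoclinic sequence vanishes far in the past, where it is a multiple of $\gamma^t$. Shift its first nonzero term to time 0, so that $\theta_0=j/q$ for an integer $j\ne0$. There are three cases.

- If $|j|\ge2$, the cost is at least $4\psi(1/q)\ge\psi(1/q)+3\pi^2/(2q^2)$.
- If there is a carry at some $t\ge1$, then (4) gives $\theta_t^2+\theta_{t+1}^2\ge1/(2q^2)$. The cost is then at least $\psi(1/q)+\pi^2/(4q^2)$.
- Otherwise $j=\pm1$ and $\theta_{t+1}=\gamma^t\theta_1$ for all $t\ge0$. The integer $q^2\theta_1=qn_0+(q-1)j$ is nonzero, so $|\theta_1|\ge q^{-2}$.

In each case the cost is at least that of the sequence above. □
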